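# Forward-Looking Learning in Inventory Competition: A Cube Law

Claude

*Autonomous unpublished manuscript*

Several firms stock substitutable products, and customers who meet a stockout switch to rivals at total rates bounded by $a$. The market is drawn from an arbitrary common prior. Each firm observes only its own sales and maximizes profit discounted by $\delta$, so it may experiment, mislead its rivals, or punish them. We ask whether such firms learn the Nash equilibrium of the single-period game. We assume that stocks lie in a bounded interval on which demand densities are bounded above and below, and that demand has bounded Fisher information. Our main result is that if $1-\delta\ge Ca^3$, where $C$ depends only on these bounds, then in every Bayes–Nash equilibrium, with or without inventory carryover, stocks converge to the single-period equilibrium of the true market. The mean squared error under the prior is $O(1/t)$. The exponent three is best possible: in a family of markets with fixed bounds, convergence fails in some Nash equilibrium whenever $1-\delta\le a^3/1000$.

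*Key words:* inventory competition, Bayesian learning, censored demand, private monitoring

## 1. Introduction

This paper asks whether competing firms that see only their own sales arrive at Nash equilibrium inventory levels when they are free to plan ahead.

Equilibrium in inventory competition is usually derived under complete information (Parlar 1988, Lippman and McCardle 1997, Netessine and Rudi 2003). Zeinalzadeh, Alptekinoğlu and Arslan, henceforth ZAA, justify it by learning. They extend the gradient rule of Burnetas and Smith (2000) to competing firms and study its convergence. Li and Mehrotra (2025) give convergence rates for a prescribed policy in a broader class of competitions. ZAA assume myopic firms for tractability, and argue informally that influencing rivals through their sales would be too difficult. A forward-looking firm, however, may overstock to learn about demand (Lariviere and Porteus 1999), distort its rivals' beliefs, or take part in a scheme of threats.

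We remove the myopia assumption and prescribe no learning rule. Under the regularity conditions of Section 2, the informal argument is valid for planning horizons $1/(1-\delta)$ up to a constant times $a^{-3}$, where $a$ bounds the substitution rates. In this range every equilibrium of the dynamic game converges, at a rate that does not depend on the prior (Theorem 1 and Corollary 1). For longer horizons the conclusion can fail (Theorem 2). The range requires weak substitution, and our constants are conservative.

Three lines of work are closest.

- **Rational learning.** With observed actions, Bayesian play approaches an equilibrium of the *repeated* game, which need not be static (Kalai and Lehrer 1993, Jordan 1995). Bonatti et al. (2017) obtain convergence to static play for symmetric linear Markov equilibria of a Gaussian Cournot model with public prices. Deligiannis et al. (2026) study strategic learning from public censored sales in a parametric supply chain. We treat all equilibria, private observations and nonparametric priors.
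- **Anti-folk theorems.** Poor monitoring limits incentives in repeated games (Green 1980, Pai et al. 2014, Awaya and Krishna 2016, Sugaya and Wolitzky 2023). We take from these papers the idea of weighing signal informativeness against discounting. Their conclusions are approximate or limiting, and concern known games. Pęski (2012) obtains an exact conclusion by restricting strategies and perturbing payoffs. Our error terms are proportional to the distance from equilibrium, which yields exact convergence without such restrictions.
- **Dynamic inventory games.** Avsar and Baykal-Gursoy (2002) and Olsen and Parker (2014) study base-stock and Markov equilibria with known demand distributions. In its range, Theorem 1 shows that the base-stock outcome is the only equilibrium outcome among all history-dependent strategies.

We write $x^+:=\max(x,0)$, $I\{\cdot\}$ for an indicator, and $-i$ for the firms other than $i$. The Hellinger distance $H$ is given by $H^2(p,q):=\int(\sqrt p-\sqrt q)^2$. A density is *smooth* if its square root is continuously differentiable on the whole space.

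## 2. Model

### 2.1. One-Shot Inventory Competition Model

Each of $N$ firms chooses a stock $y_i\in Y:=[b,b+1]$, where $b>0$. The unit length of $Y$ is a choice of units. First-choice demands $d=(d_1,\ldots,d_N)$ are nonnegative and may be correlated. A fraction $\alpha_{i,j}\ge0$ of firm $j$'s unmet first-choice demand moves to firm $i$, with $\alpha_{i,i}=0$. Firm $i$'s total demand is

$$\bar d_i(y_{-i}):=d_i+\sum_j\alpha_{i,j}(d_j-y_j)^+,$$

and its sales are $s_i:=\min(y_i,\bar d_i)$. Let $r_i>c_i>q_i$ be its unit revenue, cost and salvage value, and let $\gamma_i:=(r_i-c_i)/(r_i-q_i)$. After division by $r_i-q_i$, its expected profit is

$$g_i(y):=\gamma_iy_i-E\big[(y_i-\bar d_i(y_{-i}))^+\big].\tag{1}$$

Let $F_i(u,y_{-i}):=P[\bar d_i(y_{-i})\le u]$.

**Assumption 1.** *All row and column sums of $\alpha$ are at most $a\in(0,1)$. On a fixed open interval containing $Y$, every $F_i(\cdot,y_{-i})$ has slopes between $m>0$ and $M$. Also, $F_i(b,y_{-i})\le\gamma_i\le F_i(b+1,y_{-i})$ for all $i$ and $y_{-i}\in Y^{N-1}$.*

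We take $M\ge2$ without loss of generality, and set $\kappa:=m/M\le m/2\le1/2$.

Changing $y_{-i}$ to $y'_{-i}$ moves $\bar d_i$ by at most $\sum_j\alpha_{i,j}|y_j-y'_j|$. Making the change in small steps gives

$$|F_i(u,y_{-i})-F_i(u,y'_{-i})|\le M\sum_j\alpha_{i,j}|y_j-y'_j|,\qquad u\in Y.\tag{2}$$

Best responses are $\gamma_i$-quantiles of $\bar d_i$, so they form a contraction in the maximum norm. Hence the one-shot game has a unique equilibrium $y^*$, and $F_i(y^*)=\gamma_i$ for all $i$.

### 2.2. Dynamic Inventory Competition Model

After each period, firm $i$ observes its sales and possibly a side signal $o_i$ that stocks do not affect. The main case, *sales only*, has no side signals. A *market* $\theta$ consists of $\alpha$, $(\gamma_1,\ldots,\gamma_N)$ and the joint law of $(d,o)$.

Nature draws $\theta$ and one initial private signal for each firm from a common prior on a standard Borel space. Firm $i$'s initial signal includes its own cost parameters. It also includes any private randomization, so strategies can be treated as pure. Given this draw, $(d_t,o_t)_{t\ge1}$ is iid with the law specified by $\theta$. Every market satisfies Assumption 1 with the same $a,m,M$. We write $y^*$ for the equilibrium of the realized market.

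A strategy chooses $y_{i,t}\in Y$ from the firm's initial signal and past observations. Firm $i$ maximizes $E\sum_t\delta^{t-1}g_i(y_t)$, where $0<\delta<1$. *Equilibrium* means Bayes–Nash equilibrium. We put $T:=\delta/(1-\delta)$.

In the version with *carryover*, firms start empty and must choose $y_{i,t+1}\ge y_{i,t}-s_{i,t}$. If the unit holding cost is $h_i$, the rearrangement of Veinott (1965) gives the same objective with $q_i=\delta c_i-h_i$.

**Proposition 1.** *Suppose that firms observe sales only, demand has a density in every market, and initial signals take finitely many values apart from independent private randomization. Then an equilibrium exists, with or without carryover.*

A firm influences its rivals' decisions only through what they observe. Let $\mu_i(y)$ be the joint law of the one-period observations of all firms other than $i$. We say that *visibility is at most $\nu$* if, in every market,

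$$H^2\big(\mu_i(y_i,y_{-i}),\mu_i(y'_i,y_{-i})\big)\le\nu\,(y_i-y'_i)^2\quad\text{for all }i,\ y_i,\ y_i',\ y_{-i}.\tag{3}$$

**Assumption 2.** *Firms observe sales only. In every market, $d$ has a smooth density $f$ whose Fisher information satisfies $4\int(\partial_j\sqrt f)^2\le J$ for all $j$.*

**Proposition 2.** *Under Assumptions 1 and 2, visibility is at most $2Ja^2$.*

Both propositions are proved in Appendix A. The two assumptions hold, for example, for independent lognormal demands with parameters in a compact set, when $Y$ contains all best responses.

## 3. Learning in Dynamic Inventory Competition

A rough calculation suggests where the threshold lies. A firm that is asked to stay a distance $\Delta$ from its best stock gains about $\Delta^2$ per period by refusing. Its refusal moves rivals' demands by about $a\Delta$, so they accumulate evidence at rate $a^2\Delta^2$. They can then withhold spillover worth about $a$ per period, for about $1/(1-\delta)$ periods. Threats should therefore matter only when $a^3/(1-\delta)$ is large.

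Two difficulties separate this calculation from a proof. First, a firm that stocks less than planned loses sales data, so it may be unable to resume its equilibrium strategy. We therefore use permanent deviations. Second, the firm does not know $y_i^*$, and its data are censored at whatever stocks the equilibrium prescribes. It needs a good level to deviate to.

The gradient rule supplies that level. Let firm $i$ compute a number $z_{i,t}$ in the background, without acting on it. Start from $z_{i,1}=b$, and let $z_{i,t+1}$ be the projection onto $Y$ of $z_{i,t}+\eta_t\zeta_{i,t}$, where

$$\zeta_{i,t}:=\begin{cases}\gamma_i-I\{s_{i,t}<z_{i,t}\},& y_{i,t}\ge z_{i,t},\\[2pt] \kappa\big(\gamma_i-I\{s_{i,t}<y_{i,t}\}\big)+m(y_{i,t}-z_{i,t}),& y_{i,t}<z_{i,t},\end{cases}\tag{4}$$

$$\eta_t:=\frac{32}{m\kappa^2(t+t_0)},\qquad t_0:=\frac8{\kappa(1-\delta)}.$$

The first line of (4) is the additive rule of ZAA, evaluated below the actual stock as in Huh and Rusmevichientong (2009). The second line covers periods in which censoring may hide that gradient. The firm can switch at any date to ordering up to its current $z_{i,t}$. We show that this option alone forces convergence.

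**THEOREM 1.** *Suppose that Assumption 1 holds, visibility is at most $\nu$, and*

$$a\Big(1+\frac{\nu\delta}{1-\delta}\Big)\le\frac{\kappa^4}{512}.\tag{5}$$

*Then, for every prior and every equilibrium, with or without carryover,*

$$E\|y_t-y^*\|_2^2\le\frac{CN}{(1-\delta)^2\,t}\qquad\text{for all }t\ge1,$$

*where $C$ depends only on $m$ and $M$. If, in addition, each firm $i$ knows $y_i^*$ at the outset, then $y_t=y^*$ for all $t$ with probability one.*

The proof is in Appendix B. The expectation is under the prior. Conditional on a market of positive prior probability, the bound holds after division by that probability. The order $1/t$ is the usual one for estimating a single parameter from uncensored data.

Combining Theorem 1 with Proposition 2 gives the cube law.

**Corollary 1.** *Under Assumptions 1 and 2, there is $C'=C'(m,M,J)$ such that the conclusions of Theorem 1 hold whenever $1-\delta\ge C'a^3$.*

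*Proof.* The left side of (5) is at most $(C')^{-1/3}+2J/C'$. ∎

The next result, proved in Appendix C, shows that the restrictions on patience in Corollary 1 and Theorem 1 are sharp up to constants.

**THEOREM 2.** *There are absolute constants $m,M,J,C,p_0>0$ for which the following hold, with or without carryover.*

1. *Let $a\le1/4$ and $1-\delta\le a^3/1000$. There is a commonly known two-firm market satisfying Assumptions 1 and 2 with an equilibrium in which $E\|y_t-y^*\|_2^2\not\to0$.*
2. *Let $a\le1/32$, $a^2\le p\le p_0$ and $1-\delta\le ap/300$. There is a commonly known two-firm market with a public side signal, satisfying Assumption 1 and having visibility at most $Cp$, with a perfect public equilibrium in which $E\|y_t-y^*\|_2^2\not\to0$.*

Part 1 uses a threat that is never carried out, and we do not claim that it is credible. Part 2 shows that the restriction on $a\nu/(1-\delta)$ remains necessary when all threats must be credible, but it uses a side signal and a demand law with an atom. We leave open whether credibility changes the exponent under Assumption 2, and how far the weak-substitution requirement in (5) can be relaxed.

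## Appendix A: Sales as Signals

### A.1. Proof of Proposition 2

Fix $i$ and $y$. Let $S$ be a set of rivals of $i$, let $U$ be the remaining rivals, and let $E_S$ be the set of demand vectors for which exactly the rivals in $S$ sell out. On $E_S$, firms in $U$ send no spillover. Put $x:=(d_i,d_S)$ and

$$w_j(x):=\sum_{k\in S\cup\{i\}}\alpha_{j,k}(x_k-y_k)^+,\qquad A:=\{x:x_k+w_k(x)\ge y_k\text{ for all }k\in S\}.$$

The part of $\mu_i(y)$ coming from $E_S$ has density

$$p_S(s)=\int_A f\big(s-w_U(x),x\big)\,dx,\qquad s<y_U.\tag{6}$$

Lower $y_i$ by $\varepsilon$ and mark the new objects with primes. Then $0\le w'_j-w_j\le\varepsilon\alpha_{j,i}$. Define $h$ by $h_i=0$ and $h_k=\varepsilon\alpha_{k,i}$ for $k\in S$. Since $w$ is nondecreasing, $A\subset A'\subset A-h$. Therefore $p^0_S\le p'_S\le p^1_S$, where

$$p^n_S(s):=\int_Af\big(s-w'_U(x-nh),\,x-nh\big)\,dx,\qquad n=0,1.$$

The argument of $f$ here equals $d+D$, where $d$ is the argument in (6). The displacement $D$ depends only on $x$ and is constant in the $x$ coordinates. So $d\mapsto d+\lambda D$ preserves Lebesgue measure for every $\lambda$. Moreover, $|D_j|\le\varepsilon k_j$, where $k_j:=\alpha_{j,i}+(\alpha^2)_{j,i}$ and $\sum_jk_j\le2a$.

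Let $\Gamma:=\sum_jk_j|\partial_j\sqrt f|$, so that $\int\Gamma^2\le Ja^2$. The reverse triangle inequality in $L^2(A)$ gives

$$\int\Big(\sqrt{p^n_S}-\sqrt{p_S}\Big)^2\le\int_{E_S}\Big(\sqrt{f(d+D)}-\sqrt{f(d)}\Big)^2\le\varepsilon^2\int_0^1\!\!\int_{E_S}\Gamma(d+\lambda D)^2 .$$

As $\varepsilon\to0$, $\Gamma(\cdot+\lambda D)\to\Gamma$ in $L^2$, uniformly in $\lambda$ and $y$. This follows by approximating $\Gamma$ with continuous functions of compact support. The sets $E_S$ partition the demand space, so summing over $n$ and $S$ gives $H^2\le(2Ja^2+o(1))\varepsilon^2$, uniformly in $y$. Subdividing the interval between $y_i$ and $y_i'$ and using the triangle inequality for $H$ proves the proposition. ∎

### A.2. Proof of Proposition 1

We use distributional strategies, following Milgrom and Weber (1985). Record a firm's observation as $*$ if it sells out, and as its sales otherwise. Let $\lambda$ be the equal mixture of the uniform law on $[0,b+1]$ and a point mass at $*$.

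Formula (6), applied to all firms, shows that the vector of observations has a density $p_\theta(\cdot\mid y)$ with respect to $\lambda^N$. This density is $L^1$-continuous in $y$, because the boundaries of the sell-out regions are null and the shears in (6) act continuously on $L^1$.

For each value of the initial signal, identify a strategy with the law of the firm's stocks and observations when observations are iid with law $\lambda$. These are the laws under which each observation has law $\lambda$ and is independent of everything preceding it. They form a nonempty, convex, weakly compact set. This remains true under the carryover constraint, which is closed. Payoffs are linear in each firm's law.

Fix $\theta$ and approximate $p_\theta(\cdot\mid y)$ within $\varepsilon$ in $L^1$, uniformly in $y$, by jointly continuous densities. The period-$t$ payoff changes by $O(t\varepsilon)$, uniformly over strategies, and the approximating payoff is weakly continuous in the strategy profile. Hence the true payoff is continuous. Dominated convergence extends continuity to the sum over $t$ and the average over the prior.

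By Glicksberg (1952), a game with compact convex strategy sets in locally convex spaces has an equilibrium if payoffs are continuous and concave in own strategy. ∎

## Appendix B: Proof of Theorem 1

Constants $C$ in this appendix depend only on $m$ and $M$. Set $\varepsilon:=\kappa/32$ and fix an equilibrium. Define firm $i$'s loss against equilibrium rivals by

$$R_i(v):=g_i(y^*)-g_i(v,y^*_{-i}),\qquad v\in Y,$$

so that $R_i'(v)=F_i(v,y^*_{-i})-\gamma_i$. Extend $R_i$ differentiably to $\mathbb R$, with second derivative $m$ outside $Y$. Then $R_i'$ has slopes in $[m,M]$, $R_i\le1$ on $Y$, and

$$\frac m2(v-y_i^*)^2\le R_i(v)\le\frac{R_i'(v)^2}{2m}.\tag{7}$$

Split $R_i$ into the overstocking loss $R_i^+(v):=R_i(\max(v,y_i^*))$ and the understocking loss $R_i^-(v):=R_i(\min(v,y_i^*))$. Let $U_i:=R_i^-+R_i^+/\kappa$. Along the equilibrium path, define

$$\ell_t^\pm:=\sum_iER_i^\pm(y_{i,t}),\qquad \rho_t:=\sum_iER_i(z_{i,t}),\qquad u_t:=\sum_iEU_i(z_{i,t}).$$

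Put $\ell_t:=\ell_t^++\ell_t^-$ and $\ell_0^+:=0$. Note that $\kappa u_t\le\rho_t\le u_t$. Write $\langle x\rangle_t:=(1-\delta)\sum_{\tau\ge t}\delta^{\tau-t}x_\tau$ and $V_t:=\langle\ell\rangle_t$.

Finally, let $\Delta_{i,t}:=y_{i,t}-y_i^*$ and $\beta_{i,t}:=\sum_j\alpha_{i,j}|\Delta_{j,t}|$. The bounds on the row and column sums of $\alpha$ give

$$\beta_{i,t}\le a,\qquad\sum_i\beta_{i,t}^2\le a^2\sum_i\Delta_{i,t}^2.\tag{8}$$

### B.1. Proof of convergence

Claim 1 in subsection B.2 shows that

$$V_t\le(1+\kappa/15)\,W_t,\tag{9}$$

where $W_t$ is the counterpart of $V_t$ for any unilateral deviations that begin at date $t$. If firms know $y_i^*$, each can stock $y_i^*$ from date 1 onward, even with carryover. Then $W_1=0$, so $V_1=0$. This proves the last statement of the theorem.

In general, let firm $i$ deviate by ordering up to the fixed level $z=z_{i,t}$ from date $t$ onward. Let $x$ be the inventory it carries into period $t$, which is zero without carryover. All its later stocks lie in $[z,\max(z,x)]$, so each has loss at most $R_i(z)+R_i^+(x)$.

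Convexity and $y_{i,t-1}-y_i^*\le1$ give

$$R_i^+(x)\le(1-\bar d_{i,t-1})^+R_i^+(y_{i,t-1}).$$

For $v\in[0,1]$ we have $F_i(v,\cdot)\le F_i(b+v,\cdot)\le1-m(1-v)$. Hence the conditional mean of $(1-\bar d_{i,t-1})^+$ is at most $1-m/2\le1-\kappa$. Now (9) gives

$$V_t\le(1+\kappa/15)\big(\rho_t+(1-\kappa)\ell^+_{t-1}\big).\tag{10}$$

Claim 2 in subsection B.3 shows that

$$u_{t+1}\le u_t+m\eta_t\big[(1-\kappa)\ell_t^--\rho_t+\varepsilon(\rho_t+\ell_t)\big]+CN\eta_t^2.\tag{11}$$

Thus, apart from the small $\varepsilon$ term, past overstocking enters only through carryover and past understocking only through censoring. Each is reduced by the factor $1-\kappa$. To combine the two inequalities, define

$$\Phi_t:=\frac{\kappa^2}{32}(t-1+t_0)u_t+\Big(1-\frac\kappa2\Big)TV_t+\Big(1-\frac{3\kappa}4\Big)\ell^+_{t-1}.$$

Since $T(V_{t+1}-V_t)=V_t-\ell_t$, (11) implies

$$\Phi_{t+1}-\Phi_t\le\frac{\kappa^2}{32}u_t-(1-\varepsilon)\rho_t+\Big(1-\frac\kappa2\Big)V_t-\Big(1-\frac{3\kappa}4\Big)\ell^+_{t-1}+\frac{CN}{t+t_0}.$$

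Here we dropped $\ell_t^-$ and $\ell_t^+$, whose coefficients $\varepsilon-\kappa/2$ and $\varepsilon-\kappa/4$ are negative. By (10),

$$(1-\kappa/4)V_t\le(1-\kappa/8)\rho_t+(1-\kappa)\ell^+_{t-1}.$$

Using this, $\rho_t\ge\kappa u_t$ and the definition of $t_0$, we obtain

$$\Phi_{t+1}-\Phi_t\le-\frac{\kappa^2}{16}u_t-\frac\kappa4\big(V_t+\ell^+_{t-1}\big)+\frac{CN}{t+t_0}\le\frac{CN-2\Phi_t}{t+t_0}.$$

Since $\Phi_1\le CNt_0$, induction gives $\Phi_t\le CNt_0$. Therefore $\rho_t\le CNt_0/(t+t_0)$.

It remains to bound $\ell_t$. For $t\ge2$, (10) gives $V_t\le2\rho_t+(1-\kappa/2)\ell_{t-1}$. Consequently $V_{t-1}=(1-\delta)\ell_{t-1}+\delta V_t\le\ell_{t-1}+2\rho_t$, and

$$V_t-V_{t-1}=(1-\delta)(V_t-\ell_{t-1})\le(1-\delta)\Big(3\rho_t-\frac\kappa2V_{t-1}\Big).$$

Because $(1-\delta)\kappa/2=4/t_0$, it follows that

$$(t+t_0)V_t\le(1-3/t_0)(t-1+t_0)V_{t-1}+CN.$$

Hence $(t+t_0)V_t\le CNt_0$ for all $t$. Finally,

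$$E\|y_t-y^*\|_2^2\le\frac{2\ell_t}m\le\frac{2V_t}{m(1-\delta)}\le\frac{CN}{(1-\delta)^2t}.\qquad∎$$

### B.2. The effect of a deviation on rivals

**CLAIM 1.** *For each $i$, take any feasible strategy that agrees with firm $i$'s equilibrium strategy before date $t$. Let $E^i$ denote expectation when firm $i$ alone switches to it, and let $W_t:=\sum_i\langle E^iR_i(y_{i,\cdot})\rangle_t$. Then (9) holds.*

*Proof.* **Step 1: a chain inequality.** Let $P$ and $O$ be two laws of a finite sequence, with the same initial law and with transition kernels $p_k$ and $o_k$. Then

$$H^2(P,O)\le8\sum_kE_PH^2(p_k,o_k).\tag{12}$$

Inequalities of this kind are due to Jayram (2009). We include a short proof.

Let $\mathcal D(p,q):=\int(p-q)^2/(p+q)$, so that $H^2\le\mathcal D\le2H^2$. Let $l_k$ be the density of the absolutely continuous part of $o_k$ with respect to $p_k$, and let $\psi(x):=x/(1+x)$. Then $\mathcal D(P,O)=4\big(\psi(1)-E_P\psi(\prod_kl_k)\big)$. For $x,l\ge0$,

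$$\psi(x)-\psi(xl)=\frac{x(1-l)}{(1+x)^2}+\frac{x^2(1-l)^2}{(1+x)^2(1+xl)}\le\frac{x(1-l)}{(1+x)^2}+\frac{(1-l)^2}{1+l}.$$

Take $x=\prod_{j<k}l_j$ and $l=l_k$. The conditional mean of $1-l_k$ is the singular mass of $o_k$. So the right side has conditional mean at most $\mathcal D(p_k,o_k)$. Summing over $k$ proves (12).

**Step 2: what rivals can detect.** Fix $i$ and $\tau\ge t$. Let $Z_\tau$ consist of Nature's initial draw, all observations before date $t$, and the rivals' observations in periods $t,\ldots,\tau-1$. The rivals' stocks $y_{-i,\tau}$ are functions of $Z_\tau$. Let $P$ and $Q$ be the laws of $Z_\tau$ in equilibrium and under the deviation. Let $O$ be its law if firm $i$ stocks $y_i^*$ from date $t$ onward. This last policy is only a reference and need not be feasible.

Given $Z_k$, the rivals' next observations have law $\mu_i(y_i^*,y_{-i,k})$ under $O$. Under $P$ or $Q$, their law is a mixture of $\mu_i(y_{i,k},y_{-i,k})$ over $y_{i,k}$. Apply (12) to $(P,O)$ and to $(Q,O)$, using (3) and the convexity of $H^2$. The triangle inequality then gives

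$$H_\tau^2:=H^2(P,Q)\le16\nu\sum_{k=t}^{\tau-1}v_{i,k},\qquad v_{i,k}:=E\Delta_{i,k}^2+E^i\Delta_{i,k}^2.$$

In particular, $\langle H^2\rangle_t\le16\nu T\langle v_i\rangle_t$.

**Step 3: what detection can cost.** Drop the time index, and let $X:=g_i(y_i^*,y_{-i})-g_i(y^*)$. By (1) and (2),

$$|X|\le\beta_i,\qquad\big|g_i(y)-g_i(y^*)+R_i(y_i)-X\big|\le M|\Delta_i|\beta_i\le\frac M2\Big(a\Delta_i^2+\frac{\beta_i^2}a\Big).$$

Both $X$ and $\beta_i$ are functions of $Z_\tau$ bounded by $a$. Put $B_i:=E\beta_i^2$, and let $p,q$ be densities of $P,Q$. We have

$$p-q=2\sqrt p(\sqrt p-\sqrt q)-(\sqrt p-\sqrt q)^2,\qquad q\le2p+2(\sqrt p-\sqrt q)^2.$$

Therefore

$$|EX-E^iX|\le2H\sqrt{B_i}+aH^2\le B_i/a+2aH^2,\qquad E^i\beta_i^2\le2B_i+2a^2H^2.$$

Since $M\ge2$, these estimates give, in each period $\tau\ge t$,

$$E^ig_i(y)-Eg_i(y)\ge ER_i(y_i)-E^iR_i(y_i)-2M\big(av_i+B_i/a+aH^2\big).$$

The discounted sum of the left side is nonpositive, because we started from an equilibrium. By (8), $\sum_iB_i/a\le a\sum_iv_i$. Summing over periods and firms, and using (7) and (5), we get

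$$V_t-W_t\le2Ma(2+16\nu T)\sum_i\langle v_i\rangle_t\le\frac{64a(1+\nu T)}\kappa(V_t+W_t)\le\varepsilon(V_t+W_t).$$

As $(1+\varepsilon)/(1-\varepsilon)\le1+\kappa/15$, the claim follows. ∎

### B.3. Properties of the background process (4)

**CLAIM 2.** *Inequality (11) holds.*

*Proof.* Drop the indices $i,t$, and condition on Nature's initial draw and the past. Let $G(v):=v-R'(v)/M$. This map is nondecreasing, and (7) gives

$$R(G(v))\le R(v)-\frac{R'(v)^2}{2M}\le(1-\kappa)R(v).$$

For $v\le y$ we have $I\{s<v\}=I\{\bar d<v\}$. By (2), the conditional mean of $\zeta$ is therefore within $M\beta$ of

$$\bar\zeta:=\begin{cases}-R'(z),&y\ge z,\\ m(G(y)-z),&y<z.\end{cases}$$

We show that

$$U'(z)\bar\zeta\le m\big[(1-\kappa)R^-(y)-R(z)\big].\tag{13}$$

- If $y\ge z$, then $U'(z)\bar\zeta\le-R'(z)^2\le-2mR(z)$.
- If $y<z$ and $z>y^*$, then $\bar\zeta\le m(G(z)-z)=-\kappa R'(z)$ and $U'(z)=R'(z)/\kappa>0$. The same bound follows.
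- If $y<z\le y^*$, then $U'(z)=R'(z)$. Convexity gives $R'(z)(G(y)-z)\le R(G(y))-R(z)\le(1-\kappa)R^-(y)-R(z)$.

This proves (13). Projection onto $Y$ does not increase $U$. Also, $U'$ is $(M/\kappa)$-Lipschitz and $|\zeta|\le2$. Thus the conditional mean increment of $U(z)$ is at most

$$\eta\,U'(z)\bar\zeta+\eta\,\frac{M^2}\kappa|z-y^*|\beta+\frac{2M}\kappa\eta^2.$$

By (7), (8) and $2|z-y^*|\beta\le a(z-y^*)^2+\beta^2/a$, the middle term has expectation, summed over firms, at most $m\eta\,a\kappa^{-3}(\rho_t+\ell_t)$. Condition (5) gives $a\kappa^{-3}\le\varepsilon$, and (11) follows. ∎

## Appendix C: Proof of Theorem 2

In both constructions $Y=[10,11]$, $\alpha_{1,2}=\alpha_{2,1}=a$, and the critical ratios are chosen so that $y^*=(10.5,10.5)$. Every demand is at least 1, so the carryover constraint never binds. A firm receives spillover only when its total demand is below 9. Its profit is therefore $-R_i(y_i)$ plus a function of the rival's stock.

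### C.1. Smooth demand and sales only

**The market.** Let $w:=10^{-4}$. Fix a smooth density $\phi$ supported in $[9,12]$, with $\phi\ge1/2$ on $[9.9,11.1]$ and $\phi\ge500$ on $[11-2w,11]$. Fix also a smooth density supported in $[0,1]$. An interval in the table stands for this second density rescaled to that interval. Each period has one of five types, and given the type the two demands are independent.

| Type | Probability | $d_1$ | $d_2$ |
|---|---|---|---|
| I | $1/3$ | $\phi$ | $(1,2)$ |
| II | $1/3$ | $(1,2)$ | $\phi$ |
| III | $1/3-a^2-a/600$ | $(12,13)$ | $(3,4)$ |
| IV | $a^2$ | $(11-w,11)$ | $(5,5+aw)$ |
| V | $a/600$ | $(7,8)$ | $(7,8)$ |

Type III has probability at least $1/4$. Assumption 1 holds with $m=1/6$ and an absolute $M$. The five supports are disjoint, so the joint density is smooth. Type IV contributes Fisher information $a^2\cdot O((aw)^{-2})=O(1)$, so Assumption 2 holds with an absolute $J$.

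Whatever the stocks, firm 2 can read the type from its sales, and firm 1 can recognize types II and V.

**The strategies.** Firm 1 tracks a state, initially *idle*. From *idle*, type V leads to *free*, and the other types leave the state unchanged. From *free* or *bound*, type II leads to *idle*. Any other type leads to *bound* if firm 1 sells out, and to *free* if it does not.

Write $R:=R_1$ and $F:=F_1$, which on $Y$ does not depend on $y_2$. Let $h_v(u):=vF(u)-R(u)$. The equation

$$v=\delta\Big(\max_{u\in Y}h_v(u)-h_v(11)\Big)\tag{14}$$

has a solution $v\ge0$, because its right side is continuous and lies in $[0,\delta R(11)]$. Let $u_0$ maximize $h_v$. Firm 1 stocks $10.5$ when idle, $u_0$ when free, and $11$ when bound.

Evaluating $h_v$ at $10.5$ gives $v\ge\delta(R(11)-v)$. Hence $v\ge R(11)/3\ge1/144$. On $[11-2w,11]$ we then have $h_v'\ge500v/3-1>0$.

Firm 2 knows whether the state is idle. It *catches* firm 1 in period $t$ if period $t-1$ was a non-idle period of type III, period $t$ has type IV, and $s_{2,t}>5+aw$. It stocks $10.5$ until this happens and $11$ forever after.

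**Firm 2's incentives.** After a non-idle period of type III, firm 1 is bound and stocks 11, so it sends no spillover in type IV. Thus it is never caught. Firm 2 cannot affect firm 1's stocks, so stocking $10.5$ throughout is optimal.

**Firm 1's incentives.** Measure profits relative to $g_1(y^*)$. Let $W(\omega)$ be the value of the prescribed strategy in state $\omega$. Subtracting the value equations of the two non-idle states gives a linear equation for $W(\text{free})-W(\text{bound})$. By (14), its unique solution is $v/\delta$.

Ignore the risk of being caught for a moment. In either non-idle state, stocking $u$ once and then conforming is worth $h_v(u)$ plus a constant. In the idle state, the stock does not affect the transition. So a single deviation gains only if the state is bound and $u<11-2w$, and the gain is then at most $v/\delta\le1$.

Once caught, firm 1 loses at least $\frac a3\int_{10.5}^{11}(x-10.5)\phi(x)\,dx\ge a/48$ per period. Let $L\ge a/(48(1-\delta))$ be the discounted total. Non-idle spells have mean length 3 and start with probability at most $a/600$ per period. Hence, in every state,

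$$|W|\le3+\frac a{200(1-\delta)}\le\frac L2.$$

Now take any strategy of firm 1. Let $\Psi_t:=-L$ if it was caught before period $t$, and $\Psi_t:=W(\omega_t)$ otherwise. Let $B_t$ be the event that, at the start of period $t-1$, the firm is uncaught and non-idle, and its strategy would respond to a sell-out in that period with a stock below $11-2w$. Set $B_1:=\emptyset$. The preceding bounds give

$$E\big[g_1(y_t)-g_1(y^*)+\delta\Psi_{t+1}-\Psi_t\big]\le P[B_t]-\frac{\delta L}2P[\text{first caught in period }t].$$

A sell-out reveals nothing more to firm 1, so $B_t$ is determined before the demand of period $t-1$. On $B_t$, type III followed by type IV results in a catch. The last probability is thus at least $a^2P[B_t]/4$. Since $1-\delta\le a^3/1000$, we have $\delta La^2\ge8$, and the right side is nonpositive.

Discounting and summing over $t$ shows that no strategy earns more than $W(\text{idle})$. The profile is therefore an equilibrium. For every $t\ge3$, firm 1 stocks 11 with probability at least $a/2400$, which proves part 1. ∎

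### C.2. Credible threats

We use self-generation (Abreu et al. 1990) to build a stick-and-carrot scheme in the spirit of Abreu (1986).

**The market.** Fix a smooth density $\chi$ supported in $[10.9,11]$, with distribution function $K$, and let $p_0:=1/(4\max\chi)\le1/40$. In each period a fair coin selects a busy firm, whose demand $D$ is uniform on $[9.5,11.5]$. A flag is raised with conditional probability $4p\chi(D)$. The other firm's demand equals 1 if the flag is raised. Otherwise it is drawn from a fixed smooth density on $(2,3)$. The public side signal consists of the flag and an independent lottery.

Assumption 1 holds, and $R_i(u)=R(u):=(u-10.5)^2/8$.

A change of $\Delta$ in $y_i$ affects the rival's observations only when firm $i$ is busy. Without the flag, and given $D$, it translates a smooth density by at most $a|\Delta|$. With the flag, an event of probability $p$, the rival's sales are a function of $D-y_i$, where $D$ has density $\chi$. By convexity and data processing for $H^2$, visibility is $O(a^2+p)=O(p)$.

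Say that firm $i$ *succeeds* if it is busy, the flag is raised, and it does not sell out. This has probability $pK(y_i)$. Both firms observe it, since the rival then sells exactly 1.

Let $\hat u$ minimize $R/K$ on $(10.9,11]$, and call stocking $\hat u$ *working*. Put $\pi:=pK(\hat u)$. Comparison with $u=11$ gives $0.64p\le\pi\le p$. A prize of $R(\hat u)/\pi$ for success makes working optimal, while $10.5$ is optimal when there is no prize. Working costs the rival

$$\tfrac a8\big(1-(11.5-\hat u)^2\big)=\xi R(\hat u),\qquad\text{where }3a\le\xi\le4a.$$

**The equilibrium.** Measure discounted losses relative to $g_i(y^*)$ in units of $R(\hat u)/(\delta\pi)$. Reducing next period's loss by one unit is then exactly the prize above. With $\sigma:=(1-\delta)/\delta\le\pi a/96$, current losses $L$ and continuation losses $L'$ must satisfy

$$(1+\sigma)L_i=\pi I\{i\text{ works}\}+\pi\xi I\{\text{the rival works}\}+EL_i'.\tag{15}$$

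Let $\mathcal P$ be the polygon with vertices $(1,1)$, $(4,2)$, $(4+a,4+a)$ and $(2,4)$. It contains $[2,4]^2$. We generate each vertex with continuations in $\mathcal P$. A firm that does not work stocks $10.5$, and its successes are ignored.

- **Vertex $(1,1)$.** Neither firm works, and $L'=(1+\sigma,1+\sigma)$.
- **Vertex $(4+a,4+a)$.** Both firms work. Put $x:=(1+\sigma)(4+a)-\pi(\xi-a)$, which lies in $[4,4+a]$. Without a success, $L'=(x,x)$. After a success, the successful firm gets $x-1$ and the other gets $x-a$. This point lies in $[2,4]^2$.
- **Vertex $(4,2)$.** Only firm 1 works. Put $x_1:=4+4\sigma$ and $x_2:=2+2\sigma+\pi(1/4-\xi)$. Without a success, $L'=(x_1,x_2)$. This lies in $\mathcal P$ because $2+\pi/8\le x_2\le9/4$ and $x_1-4\le\frac a{2+a}(x_2-2)$. After a success, $L'=(x_1-1,x_2-1/4)$, which lies in the triangle with vertices $(1,1)$, $(4,2)$ and $(4,4)$.

The vertex $(2,4)$ is symmetric. In each case (15) holds, and each working firm receives exactly the required prize. The public lottery delivers any point of $\mathcal P$ as a mixture of vertices. By the one-shot deviation principle, these rules define a perfect public equilibrium.

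Each firm's continuation loss is at least one unit at every date. If $E\|y_t-y^*\|_2^2$ tended to zero, the expected continuation losses would also tend to zero. This contradiction proves part 2. ∎

## References

Abreu, D. 1986. Extremal equilibria of oligopolistic supergames. *Journal of Economic Theory* **39**(1) 191–225.

Abreu, D., D. Pearce, E. Stacchetti. 1990. Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica* **58**(5) 1041–1063.

Avsar, Z. M., M. Baykal-Gursoy. 2002. Inventory control under substitutable demand: A stochastic game application. *Naval Research Logistics* **49**(4) 359–375.

Awaya, Y., V. Krishna. 2016. On communication and collusion. *American Economic Review* **106**(2) 285–315.

Bonatti, A., G. Cisternas, J. Toikka. 2017. Dynamic oligopoly with incomplete information. *Review of Economic Studies* **84**(2) 503–546.

Burnetas, A. N., C. E. Smith. 2000. Adaptive ordering and pricing for perishable products. *Operations Research* **48**(3) 436–443.

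Deligiannis, M., M. Scarsini, X. Venel. 2026. Dynamic wholesale pricing under censored-demand learning. arXiv:2603.13599.

Glicksberg, I. L. 1952. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proceedings of the American Mathematical Society* **3**(1) 170–174.

Green, E. J. 1980. Noncooperative price taking in large dynamic markets. *Journal of Economic Theory* **22**(2) 155–182.

Huh, W. T., P. Rusmevichientong. 2009. A nonparametric asymptotic analysis of inventory planning with censored demand. *Mathematics of Operations Research* **34**(1) 103–123.

Jayram, T. S. 2009. Hellinger strikes back: A note on the multi-party information complexity of AND. *Proceedings of APPROX-RANDOM*, 562–573.

Jordan, J. S. 1995. Bayesian learning in repeated games. *Games and Economic Behavior* **9**(1) 8–20.

Kalai, E., E. Lehrer. 1993. Rational learning leads to Nash equilibrium. *Econometrica* **61**(5) 1019–1045.

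Lariviere, M. A., E. L. Porteus. 1999. Stalking information: Bayesian inventory management with unobserved lost sales. *Management Science* **45**(3) 346–363.

Li, S., S. Mehrotra. 2025. Adaptive learning in uncertain and sequential competition. *Operations Research*, doi:10.1287/opre.2024.0825.

Lippman, S. A., K. F. McCardle. 1997. The competitive newsboy. *Operations Research* **45**(1) 54–65.

Milgrom, P. R., R. J. Weber. 1985. Distributional strategies for games with incomplete information. *Mathematics of Operations Research* **10**(4) 619–632.

Netessine, S., N. Rudi. 2003. Centralized and competitive inventory models with demand substitution. *Operations Research* **51**(2) 329–335.

Olsen, T. L., R. P. Parker. 2014. On Markov equilibria in dynamic inventory competition. *Operations Research* **62**(2) 332–344.

Pai, M. M., A. Roth, J. Ullman. 2014. An anti-folk theorem for large repeated games with imperfect monitoring. arXiv:1402.2801.

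Parlar, M. 1988. Game theoretic analysis of the substitutable product inventory problem with random demands. *Naval Research Logistics* **35**(3) 397–409.

Pęski, M. 2012. An anti-folk theorem for finite past equilibria in repeated games with private monitoring. *Theoretical Economics* **7**(1) 25–55.

Sugaya, T., A. Wolitzky. 2023. Monitoring versus discounting in repeated games. *Econometrica* **91**(5) 1727–1761.

Veinott, A. F. 1965. Optimal policy for a multi-product, dynamic, nonstationary inventory problem. *Management Science* **12**(3) 206–222.

Zeinalzadeh, A., A. Alptekinoğlu, G. Arslan. Distribution-free learning in inventory competition. Working paper.
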